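# Posted Prices for Online Path Selection with Small Requests: Near-Optimality on Every Network and the Role of Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-interested agents arrive at a capacitated network, and an operator steers their path choices with link prices in order to maximize social welfare. We show that prices lose essentially nothing when requests are small. Fix any network and any known catalog of requests, with paths of at most $M$ edges and per-unit values in $[1,\theta]$. Every $\alpha$-competitive online algorithm, even one that randomizes, splits requests and sees all values, yields deterministic link prices that are $(1+9\delta)\alpha$-competitive. This holds for $0<\delta\le1/10$ and rates of at most $\delta^2/(8\ln(1+M\theta))$ times the smallest capacity. The operator sees each buyer's rate, path and request class, but never a value or a refusal. Under convex system-level costs, the ratio $\alpha$ is kept up to an additive error that vanishes with $\delta$. We characterize the best $\alpha$ exactly by a martingale inequality.

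We then consider undirected networks with free path choice, no costs, $k$ known terminals and $s$ sources. For small requests we give polynomial-time prices with ratio $O((\log k+\log s\log\log s)(1+\log\theta))$, independent of path length, network size and capacities. A lower bound of $\Omega(\log k)$ holds already for one source and equal values.

## 1 Introduction

Bandwidth in a communication network is claimed by users who arrive over time, know what a connection is worth to them, and pick their own routes. The simplest way to coordinate them is to price every link and let each user take the cheapest path or walk away. Such a posted-price mechanism asks for no values, so nobody gains by misreporting one. We judge it by its competitive ratio, the worst-case ratio between the best welfare in hindsight and the welfare obtained.

Cao, Yu, Tan and Tsang [1] asked how this ratio depends on path length, topology and congestion costs. On lines and trees, they analyzed prices that grow exponentially with a link's utilization. For a queueing cost, they described prices by a differential equation and derived its necessity from single-link instances. Their work leads to two questions.

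The first concerns the mechanism. A general algorithm sees every request and can treat each path differently, whereas link prices must add up along paths and get no feedback from users who leave. *On a given network, can link prices match the best online algorithm?*

The second concerns the network. The standard guarantees deteriorate with path length, but traffic often enters and leaves a large network at only a few access nodes. *Does path length still matter when such nodes are few?*

One pricing scheme addresses both questions. The operator gradually releases capacity on each link and prices only the load in excess of the released amount.

### 1.1 Related Work

**Online Competitive Routing.** For small requests, exponential link weights give ratio $O(\log(2M\theta))$, and no better bound holds for all networks [2], [3]. Bounds for lines and trees that involve the minimum path length appear in [1].

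**Vertex Sparsifiers.** We know of no published throughput bound in terms of the number $k$ of terminals, but two can be assembled by running [2] on a flow sparsifier. The sparsifiers of [4] give $O(\log k\log(k\theta)/\log\log k)$. Those of Chuzhoy [5] give $O(\log D\log\log D+\log\theta)$, where $D$ is the total capacity at the terminals divided by the smallest edge capacity. No function of $k$ bounds $D$. For bounded $\theta$, Theorem 1 improves the first bound almost quadratically and removes the second bound's dependence on capacities. For large $\theta$, those bounds can be better than ours.

**Optimality of Posted Prices.** Optimal prices are known for power costs [6] and for a single resource with convex cost [7]; see also [8]. Awerbuch, Azar and Meyerson [9] turn online algorithms into truthful mechanisms for profit, with a logarithmic loss. Prices that imitate online algorithms have been found for several metric problems [10] and for prophet inequalities [11]. Theorem 2 gives additive link prices for adversarial arrivals on arbitrary networks, without observing refusals.

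**Techniques.** Pricing a backlog and bounding the drift of a potential is the virtual-queue method, as in Neely [12]. Lemma 2 adapts region growing [13] and Seymour's radius argument [14] to lengths that change between cuts. Martingale prices are known in stochastic revenue management [15]. Kesselheim, Molinaro, Patton and Singla [16] obtain competitive guarantees from minimax duality and martingale inequalities, and Theorem 3 is an exact statement of this kind for path selection. Our hard instance follows the recursive style of [17], [18].

### 1.2 Contributions and Paper Organization

Section 2 introduces the model and the mechanism, and proves three theorems.

- Theorem 1 bounds the ratio by the number of terminals, for small requests, free path choice and no costs. It covers undirected networks, and directed networks with one source.
- Theorem 2 shows that, for small requests, link prices come arbitrarily close to the best online algorithm. It covers every topology, every restriction on path lengths and a general class of convex costs.
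- Theorem 3 characterizes the ratio of that best algorithm exactly.

Section 3 gives hard instances, and Section 4 concludes.

## 2 System Description and Results

The network has edge set $E$ and capacities $C_e>0$. It may be directed or undirected. In the undirected case, the two directions of an edge share its capacity. Write $C_{\min}=\min_eC_e$ and $B=\sum_eC_e$. Paths are simple and nonempty, so a routing within the capacities has total rate at most $B$.

(**Arrival Instance**) An instance $I$ is a finite sequence of agents, of unknown length. Agent $i$ has a class $\tau_i$, a rate $r_i>0$ and a private value $v_i$. Her *unit value* is $u_i=v_i/r_i$.

**Assumption 1 (Small Rates).** Every rate is at most $\epsilon$.

**Assumption 2 (Known Catalog).** The operator knows a finite set of classes. Class $\tau$ has a nonempty set $\mathbb P_\tau$ of paths, each with at most $M$ edges, and an interval $[a_\tau,b_\tau]\subseteq[1,\theta]$ of unit values. Every finite sequence of such agents may occur.

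**Assumption 3 (Convex Cost).** A load vector $\omega\in\mathbb R_+^E$ costs $f(\omega)\in[0,\infty]$. The function $f$ is convex, nondecreasing and lower semicontinuous, with $f(0)=0$ and $f(C/2)<\infty$. It is infinite whenever some capacity is exceeded.

Welfare is the value served minus the cost of the final load. In the *cost-free* case, $f=0$ within the capacities. The queueing cost $\sum_e\omega_e/(C_e-\omega_e)$ of [1] also satisfies Assumption 3. The requests of [1], with lengths in $[m,M]$ and value densities in $[1,\bar p]$, form a catalog with $\theta=M\bar p/m$ once values and costs are divided by $m$.

We take $\mathsf{OPT}(I)$ to be the best welfare in hindsight when requests may be served partially and split among their paths. An *unrestricted algorithm* has the same freedom, but decides irrevocably on each arrival. It sees $(\tau_i,r_i,v_i)$ and may randomize. For $\alpha\ge1$, it is $\alpha$-competitive if
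$$\mathsf{OPT}(I)\le\alpha\,\mathbb E[\mathsf{ALG}(I)]\quad\text{for every instance }I.$$

Let $\alpha^*$ be the infimum of such $\alpha$. It does not depend on $\epsilon$, because an unrestricted algorithm can cut requests into pieces. By convexity, replacing each decision by its expectation does not reduce welfare. We may therefore take unrestricted algorithms to be deterministic.

For $y\in\mathbb R_+^E$, write $y(P)=\sum_{e\in P}y_e$ and $y(\tau)=\min_{P\in\mathbb P_\tau}y(P)$.

### 2.1 Posted-Price Mechanism

Fix $\delta\in(0,1/10]$, set $\gamma=(4/\delta)\ln(1+M\theta)$, and assume
$$\epsilon\le\frac{\delta C_{\min}}{2\gamma}=\frac{\delta^2C_{\min}}{8\ln(1+M\theta)}.\tag{1}$$
Besides the load $\omega_e$, the operator keeps a *released capacity* $x_e$. The price of edge $e$ is always
$$\lambda_e=\phi_e(\omega_e-x_e),\qquad \phi_e(t)=\frac{\exp(\gamma t^+/C_e)-1}{M}.$$

**Algorithm 1: Pricing the Excess Load.** Start with $\omega=x=0$. For each arriving agent $i$:

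1. The agent finds a cheapest path $P\in\mathbb P_{\tau_i}$.
2. She buys it if $u_i>\lambda(P)$ and leaves if $u_i<\lambda(P)$. Ties are broken arbitrarily.
3. After a purchase, $r_i$ is added to the loads on $P$, and a *release rule* may increase $x$.

A refusal changes nothing, so the operator need not observe it. With $x\equiv0$, these are the exponential prices of [1], [2] up to scaling.

A *step* is an update that increases each $\omega_e$ and each $x_e$ by an amount between $0$ and $\delta C_e/(2\gamma)$. All updates below are steps. We use the potential
$$\Phi=\sum_e\int_0^{(\omega_e-x_e)^+}\phi_e(t)\,dt,$$
which starts at zero and is never negative.

**Lemma 1.** *Let $\lambda$ and $\lambda'$ be the prices before and after a step. Then*
$$|\lambda'_e-\lambda_e|\le\delta(\lambda_e+1/M),\qquad \Delta\Phi\le\lambda'\cdot(\Delta\omega-\Delta x).$$
*Moreover, $\omega_e\le x_e+\delta C_e/2$ at all times.*

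*Proof.* A step multiplies $\lambda_e+1/M$ by a factor in $[e^{-\delta/2},e^{\delta/2}]\subseteq[1-\delta,1+\delta]$, which gives the first inequality. The second holds because $\Phi$ is a convex function of $\omega-x$ with gradient $\lambda$.

The excess $\omega_e-x_e$ increases only when a path through $e$ is bought. Just before that, $\lambda_e\le\theta$, so the excess is at most $\delta C_e/4$. The purchase adds at most $\epsilon\le\delta C_e/4$. ∎

### 2.2 Main Results I: Guarantees That Do Not Depend on Path Length

In this subsection there are $k\ge2$ known *terminals*, of which $s\ge1$ are *sources*. Each class joins a source to another terminal and allows every path between the two. The case $s=k$ permits traffic between all pairs of terminals. Put
$$\Lambda=32(1+\ln\ln(es)),\qquad\Lambda'=2\ln(k+2),\qquad L=\Lambda\ln s+2\Lambda'.$$

**Theorem 1.** *Consider such a catalog in the cost-free case, on a network that is undirected, or directed with $s=1$. Let (1) hold with $\delta=1/10$. There is a deterministic polynomial-time release rule, observing only the edge loads, with which Algorithm 1 respects all capacities and has competitive ratio at most*
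$$1+10L(1+\log_2\theta)=O\big((\log k+\log s\log\log(3s))(1+\log\theta)\big).$$

The idea is to bound the value of refused requests by cuts. Each new cut releases capacity, and the resulting drop in $\Phi$ pays for the cut.

A *cut state* consists of a partition of the nodes into clusters and an edge set $F$. Initially there is one cluster and $F=\emptyset$. To *split* a set $X$ off a cluster $S$, we replace $S$ by $X$ and $S\setminus X$, and add to $F$ all edges that enter $X$ from $S\setminus X$.

A class is *settled* when its endpoints lie in different clusters. A cluster $S$ is *live* if its number $n(S)$ of sources is positive. Let $k'$ be the number of terminals in live clusters. The *credit* of an edge is
$$w_e=\begin{cases}\Lambda\ln n(S)+\Lambda'(1+k'/k)&\text{if $e$ lies inside a live cluster }S,\\0&\text{otherwise.}\end{cases}$$
Credits start at $L$ and never increase.

**Lemma 2.** *Let $\tau$ be unsettled, and let $y\in\mathbb R^E_+$ satisfy $y(\tau)\ge1$. In polynomial time one can find splits that settle $\tau$ and add to $F$ a capacity of at most $\sum_eC_ey_e(w_e-w'_e)$, where $w'$ denotes the new credits.*

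*Proof.* Let $\tau$ join the source $a$ to the terminal $b$, and let $S$ be their common cluster. Distances are taken under $y$ in the subgraph induced by $S$, so the distance from $a$ to $b$ is at least $1$. Call $C_ey_e$ the *volume* of $e$, and let $U$ be the total volume inside $S$.

For a chosen center, let $X_\rho$ be the set of nodes of $S$ whose distance to the center is at most $\rho$. Let $\kappa(\rho)$ be the capacity entering $X_\rho$ from the rest of $S$, and let $W(\rho)=\int_0^\rho\kappa$. An edge $e$ is counted in $\kappa$ for a set of radii of measure at most $y_e$. Hence $W(\rho)$ is at most the volume of the edges of $S$ that touch $X_\rho$. In particular, $W\le U$.

*Case 1: some source in $S$ is at distance at least $1/2$ from $a$.* This occurs only in undirected networks. The open balls of radius $1/4$ around the two sources are disjoint. Choose as center the one whose ball contains at most half of the sources in $S$. For $\rho<1/4$, the fraction $q=q(\rho)$ of these sources that lie in $X_\rho$ is in $[1/n(S),1/2]$.

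Suppose we split off $X_\rho$. An edge touching $X_\rho$ loses credit at least $\Lambda\ln(1/q)\ge\Lambda q$. For a cut edge, this uses $n(S)\ge1/q$. Every other edge of $S$ loses at least $\Lambda\ln\frac1{1-q}\ge\Lambda q$. It therefore suffices to find $\rho<1/4$ with
$$\kappa(\rho)\le\Lambda\max\{qU,\ W(\rho)\ln(1/q)\}.$$

Suppose there is none. Then $U>0$, and the piecewise linear function $h=W/U\le1$ satisfies, almost everywhere,
$$h'\ge\Lambda\max\{q,\ h\ln(1/q)\}.$$
Since $q\ge1/s$, we get $h(1/8)\ge1/s$.

If $q\ge\sqrt h$, the maximum is at least $\sqrt h\ge\frac h2\ln(e/h)$. Otherwise it is at least $h\max\{\ln2,\frac12\ln(1/h)\}\ge\frac h4\ln(e/h)$. In both cases $\ln\ln(e/h)$ decreases at rate at least $\Lambda/4$. Between $\rho=1/8$ and $\rho=1/4$ it thus falls by at least $\Lambda/32>\ln\ln(es)$. This is impossible, because it starts at no more than $\ln\ln(es)$ and stays nonnegative.

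So a suitable radius exists, and we split there. If $a$ and $b$ still share a cluster, we start again with that cluster, which has fewer sources.

*Case 2: every source in $S$ is at distance less than $1/2$ from $a$.* Choose $b$ as center. For $\rho<1/2$, the set $X_\rho$ contains no source, so splitting it off settles $\tau$ and decreases $k'$. Every edge of $S$ loses credit at least $\Lambda'/k$, and an edge touching $X_\rho$ loses at least $\Lambda'(1+1/k)$. It suffices to find $\rho<1/2$ with
$$\kappa(\rho)\le\Lambda'\,(W(\rho)+U/k).$$
If there is none, then $U>0$, and integration gives
$$W(1/2)+U/k\ge e^{\Lambda'/2}\,U/k=(k+2)U/k.$$
This contradicts $W\le U$.

The bounds for successive splits telescope. Each radius is found by a shortest-path computation and a scan of the distinct balls. ∎

In a state built by these splits, *every path of a settled class meets $F$*. For undirected networks this is immediate, since $F$ contains all edges between clusters. For a directed network with one source, consider the earliest split-off set that the path meets. The whole path was in the live cluster just before that split, so it enters the set through an edge of $F$.

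*Proof of Theorem 1.* Let $J=1+\lfloor\log_2\theta\rfloor$ and $K=\lceil\gamma/\delta\rceil$. For each scale $j\in\{0,\dots,J-1\}$, the operator keeps $K$ cut states. The released capacity is
$$x_e=\frac{C_e}{2JK}\sum_{\text{states}}\Big(1-\frac{w_e}{L}\Big).$$
Since $x_e\le C_e/2$, Lemma 1 shows that capacities are respected.

The release rule repeats the following for as long as possible. Choose a class $\tau$ and a state of some scale $j$ such that $\lambda(\tau)\ge2^j$ and $\tau$ is unsettled in that state. Put
$$y_e=\big((1-\delta)\lambda_e-\delta/M\big)^+,$$
and apply Lemma 2 to that state with lengths $y/2^{j-1}$. The lemma applies because $y(\tau)\ge(1-\delta)2^j-\delta\ge2^{j-1}$.

One application raises $x_e$ by at most $C_e/(2K)$, so it is a step. Every split separates some terminals, so each state is split fewer than $k$ times during the entire run. The rule therefore runs in polynomial time.

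By Lemma 1, the prices after an application satisfy $\lambda'\ge y$. Writing $C(F)$ for the capacity of $F$, we obtain
$$2^{j-1}\Delta C(F)\le\sum_eC_ey_e(w_e-w'_e)=2JKL\;y\cdot\Delta x\le-2JKL\,\Delta\Phi.$$
A purchase of path $P$ raises $\Phi$ by at most
$$r_i\lambda'(P)\le r_i\big((1+\delta)\lambda(P)+\delta\big)\le(1+2\delta)v_i.$$
Since $\Phi\ge0$, summing over all steps gives
$$\sum_{\text{states}}2^{j-1}C(F)\le2JKL(1+2\delta)\,\mathsf{ALG}(I),\tag{2}$$
where $j$ denotes the scale of the state.

Now consider an agent who left and whose unit value lies in $[2^j,2^{j+1})$. Her price was at least $2^j$, so her class was settled in all $K$ states of scale $j$. For each of these states, all paths of all such agents meet the final set $F$. These agents therefore contribute at most $2^{j+1}C(F)$ to the optimum. The buyers contribute at most $\mathsf{ALG}(I)$. Averaging over the $K$ states of each scale and using (2), we get
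$$\mathsf{OPT}(I)\le\mathsf{ALG}(I)+\frac4K\sum_{\text{states}}2^{j-1}C(F)\le(1+10JL)\,\mathsf{ALG}(I).\qquad∎$$

**Remark 1.** Path length enters Theorem 1 only through the logarithmic condition (1) on request size, which has the same form as in [2]. For bounded $\theta$, Theorem 4 below shows that the ratio has the best possible order in $k$ when $s\le k^{1/\log\log k}$. For all $s$, it is within a factor $O(\log\log k)$ of that order.

### 2.3 Main Results II: Optimal Design on Every Network, with System-Level Costs

We return to arbitrary networks, catalogs and costs.

**Theorem 2 (Sufficiency of Link Prices).** *Let Assumptions 1–3 and (1) hold, and suppose that an $\alpha$-competitive unrestricted algorithm exists. There is a deterministic release rule, observing only the class, rate and path of each buyer, with which Algorithm 1 respects all capacities and satisfies the following.*

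*(a) In the cost-free case, it is $(1+9\delta)\alpha$-competitive.*

*(b) In general, for every instance $I$,*
$$\mathsf{OPT}(I)\le\alpha\,\mathsf{ALG}(I)+\alpha\delta\big(6\theta B+f(C/2)\big).$$

*Proof.* Let $A$ be a deterministic $\alpha$-competitive unrestricted algorithm. The operator runs $A$ on a simulated instance $\hat I$ and releases $x=(1-\delta)\omega^A$, where $\omega^A$ is the load of $A$. The welfare of $A$ is nonnegative on every instance, so $\omega^A\le C$. By Lemma 1,
$$\omega\le(1-\delta)\omega^A+\delta\,C/2\le C.\tag{3}$$

Call the numbers $a_\tau(1+\delta)^j\le b_\tau$, for integers $j\ge0$, the *grid values* of class $\tau$. The simulated instance contains two kinds of requests.

- **Copies.** When agent $i$ buys at unit price $p$, the operator gives $A$ a request of class $\tau_i$, rate $r_i$ and unit value $\hat u_i=\max\{p,a_{\tau_i}\}$. Note that $\hat u_i\le u_i$.
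- **Phantoms.** The operator then looks for a class $\tau$ and a grid value $g\le\lambda(\tau)$ whose phantoms so far have total rate less than $B$. It gives $A$ a request of class $\tau$, rate $\epsilon$ and unit value $g$, and updates the prices. It repeats this until no such pair remains.

All these requests belong to the catalog, and there are finitely many phantoms in total. A purchase together with its copy is one step, and each phantom is one step.

Let $V$ be the buyers' total value, $\hat V$ the total value of their copies, and $V_A$ the value served by $A$. We first compare $V_A$ with $\hat V$.

Consider a purchase of $P$ at unit price $p$. Let $z\le r_i$ be $1-\delta$ times the rate that $A$ grants to the copy. Since $P$ is cheapest and $\hat u_i\ge\max\{p,1\}$, Lemma 1 gives
$$\lambda'(P)\le p+2\delta\hat u_i,\qquad\lambda'(P')\ge p-2\delta\hat u_i\quad\text{for all }P'\in\mathbb P_{\tau_i}.$$
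Therefore
$$\Delta\Phi\le(r_i-z)p+2\delta\hat u_i(r_i+z)\le(1+2\delta)r_i\hat u_i-(1-2\delta)z\hat u_i.$$

For a phantom of unit value $g$, define $z$ in the same way. Each of its paths has new price at least $(1-\delta)g-\delta\ge(1-2\delta)g$, so $\Delta\Phi\le-(1-2\delta)zg$. Summing over all steps and using $\Phi\ge0$ yields
$$(1-2\delta)(1-\delta)V_A\le(1+2\delta)\hat V.\tag{4}$$

Next we transfer an optimal allocation of $I$ to $\hat I$ without changing any path flow. A buyer's flow is assigned to her copy, which loses at most $V-\hat V$ in total.

For an agent $i$ who left, let $g$ be the largest grid value of her class with $g\le u_i$. When she arrived, $g\le u_i\le\lambda(\tau_i)$. So $\hat I$ already contained phantoms of class $\tau_i$ and unit value $g$ with total rate at least $B$. This is enough to take over the flow of all agents rounded to that pair. Rounding divides a unit value by at most $1+\delta$. We conclude that
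$$\mathsf{OPT}(I)\le\mathsf{OPT}(\hat I)+\delta\theta B+(V-\hat V),\tag{5}$$
and, in the cost-free case,
$$\mathsf{OPT}(I)\le(1+\delta)\,\mathsf{OPT}(\hat I)+(V-\hat V).\tag{6}$$

For (a), combine (4), (6) and $\mathsf{OPT}(\hat I)\le\alpha V_A$. Since $\delta\le1/10$,
$$\mathsf{OPT}(I)\le\frac{(1+\delta)(1+2\delta)}{(1-\delta)(1-2\delta)}\,\alpha\hat V+(V-\hat V)\le(1+9\delta)\alpha V.$$

For (b), both $V_A$ and $\hat V$ are at most $\theta B$, so (4) gives $V_A\le\hat V+5\delta\theta B$. By (3), monotonicity and convexity,
$$f(\omega)\le(1-\delta)f(\omega^A)+\delta f(C/2)\le f(\omega^A)+\delta f(C/2).$$
Hence
$$\mathsf{OPT}(\hat I)\le\alpha\big(V_A-f(\omega^A)\big)\le\alpha\big(\hat V-f(\omega)\big)+\alpha\delta\big(5\theta B+f(C/2)\big).$$
Substituting into (5), and using $\alpha\ge1$ and $\mathsf{ALG}(I)=V-f(\omega)$, proves (b). ∎

**Remark 2.** The purchased path reveals the class whenever different classes have disjoint path sets. If the operator sees only edge loads, it can omit the copies. Then (4) holds with $V$ in place of $\hat V$, and (6) holds with $V$ in place of $V-\hat V$. In the cost-free case, the ratio is then at most $(1+9\delta)\alpha+1$.

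It remains to determine $\alpha^*$. A *scenario* is a finitely supported random pair $(I,Y)$, where $I$ is an instance and $Y\in\mathbb R_+^E$. Let $Y_i$ be the conditional expectation of $Y$ given the first $i$ requests of $I$, where shorter instances are padded with blanks. Thus $(Y_i)$ is a martingale of link prices. Let $f^*(y)=\sup_\omega\{y\cdot\omega-f(\omega)\}$. In the cost-free case, $f^*(y)=C\cdot y$.

**Theorem 3 (Exact Ratio).** *Under Assumptions 1–3, and for $\alpha\ge1$, an $\alpha$-competitive unrestricted algorithm exists if and only if every scenario satisfies*
$$\mathbb E[\mathsf{OPT}(I)]\le\alpha\,\mathbb E\Big[f^*(Y)+\sum_ir_i\big(u_i-Y_i(\tau_i)\big)^+\Big].\tag{7}$$

*Proof.* A *policy* $z$ assigns to every nonempty instance a fractional routing of its last request, without regard to capacities. Running it on the prefixes of $I$ gives a value $V_z(I)$ and a load $\omega_z(I)$, both linear in $z$.

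The decision on request $i$ depends only on the first $i$ requests, so its expected price is the same under $Y$ and under $Y_i$. Decisions on different prefixes can be optimized separately. Hence, in every scenario,
$$\max_z\mathbb E\big[V_z(I)-Y\cdot\omega_z(I)\big]=\mathbb E\sum_ir_i\big(u_i-Y_i(\tau_i)\big)^+.\tag{8}$$

*Necessity.* Every policy satisfies $V_z-f(\omega_z)\le V_z-Y\cdot\omega_z+f^*(Y)$. For an $\alpha$-competitive policy, taking expectations and applying (8) gives (7).

*Sufficiency.* We need a policy with
$$V_z(I)-f(\omega_z(I))\ge\mathsf{OPT}(I)/\alpha\tag{9}$$
for all $I$. Policies form a product of compact simplices, and each condition (9) is closed. By Tychonoff's theorem, it suffices to satisfy (9) on an arbitrary finite family $\Sigma$ of instances.

Let $Z$ be the set of vectors $(g_I,t_I)_{I\in\Sigma}$, with $g_I\in\mathbb R$ and $t_I\in\mathbb R^E$, for which some policy $z$ and some vectors $0\le\xi_I\le C$ satisfy
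$$g_I\le V_z(I)-f(\xi_I)-\mathsf{OPT}(I)/\alpha,\qquad t_I\le\xi_I-\omega_z(I).$$
The set $Z$ is nonempty, convex, downward closed and bounded above. It is closed, by compactness and the lower semicontinuity of $f$. If $0\in Z$, then (9) holds on $\Sigma$ because $f$ is nondecreasing.

Otherwise, strict separation gives $\mu_I\ge0$ and $y_I\in\mathbb R^E_+$ with
$$\sup_Z\sum_{I\in\Sigma}(\mu_Ig_I+y_I\cdot t_I)<0.$$
Since $Z$ is bounded above, this remains true after a small increase of every $\mu_I$. We may thus assume that the $\mu_I$ are positive and, after rescaling all multipliers, that they sum to one.

Draw $I$ with probability $\mu_I$ and set $Y=y_I/\mu_I$. Maximizing over each $\xi_I$ and using (8), the supremum equals
$$\mathbb E\Big[f^*(Y)+\sum_ir_i\big(u_i-Y_i(\tau_i)\big)^+-\mathsf{OPT}(I)/\alpha\Big].$$
By (7) this is nonnegative, a contradiction. ∎

**Remark 3.** When $\alpha^*$ is finite, it is attained and is the least $\alpha\ge1$ satisfying (7). Theorem 2 then gives link prices that approach it as requests shrink. Vanishing additive errors do not allow a smaller ratio, because the necessity argument still yields (7) in the limit. Together, the two theorems extend the optimality of posted prices from one link to every network.

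## 3 Hard Instances

We now show that the term $\log k$ in Theorem 1 is necessary, even when all requests start from one root and have equal values.

**Theorem 4.** *For every $j\ge1$, there is an undirected series-parallel network with one source, $9^j$ destinations, free path choice, no costs and $\theta=1$, on which $\alpha^*\ge j/26$.*

*Proof.* All capacities are $1$. Let $H_0$ be a path of two edges whose midpoint is a destination. A *bundle* consists of three copies of $H_{i-1}$ in parallel, and $H_i$ consists of a left, a middle and a right bundle in series. The network is $H_j$, with the source at its left end. Call its $9^j$ copies of $H_0$ *cells*. By induction, $H_i$ can carry $3^i$ units from end to end, and every end-to-end path in it traverses $3^i$ cells.

We define a random instance recursively. To *play* $H_0$, request one unit of rate at its destination, in pieces of size at most $\epsilon$. To play $H_i$, choose one copy in each bundle independently and uniformly. Play the chosen middle copy, then the chosen left copy, then the chosen right copy. Exactly $3^j$ cells are played, one for each *address* in $\{\text{left},\text{middle},\text{right}\}^j$.

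Offline, all requests of a played $H_i$ can be served from its left end. In each bundle, the chosen copy serves its own $3^{i-1}$ units by induction. The other two copies forward the at most $2\cdot3^{i-1}$ units needed further to the right. Hence $\mathsf{OPT}=3^j$.

Fix a deterministic online algorithm that respects the capacities. Let $T$ be the sum, over all played cells, of the flow that traverses the cell from end to end. Capacities give $T\le3^j$.

Consider a request that lies in the middle bundle of a played copy of $H_i$. Any path serving it crosses the left or the right bundle of that copy, and so traverses $3^{i-1}$ cells there. The random choices in those two bundles have not yet affected the instance. Given the past, each of these cells is therefore played later with probability $3^{-i}$. So each unit served adds at least $1/3$ to $\mathbb E[T]$.

Different levels $i$ involve disjoint sets of cells, so these contributions add. Let $z_a\le1$ be the amount served at address $a$, and let $\nu(a)$ be the number of entries of $a$ equal to "middle". Then
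$$\sum_a\mathbb E[z_a]\,\nu(a)\le3\,\mathbb E[T]\le3^{j+1}.$$
The addresses with $\nu(a)\ge j/6$ thus contribute at most $18\cdot3^j/j$ to the expected welfare.

For a uniformly random address, $\nu$ has mean $j/3$ and variance $2j/9$. By Chebyshev's inequality, at most $8\cdot3^j/j$ addresses have $\nu(a)<j/6$. Altogether, $\mathbb E[\mathsf{ALG}]\le26\cdot3^j/j$. ∎

**Remark 4.** Attach the source to $H_j$ through a path of $m=2\cdot9^j$ edges of capacity $3^j$. Every route then has between $m$ and $M=2m$ edges. If all unit values equal $M$, the value density of [1] lies in $[1,2]$ on every route. Thus $M\bar p/m=4$, and yet $\alpha^*=\Omega(\log M)$. Nearly equal path lengths give a constant ratio on uniform lines when $\bar p$ is bounded [1], but they do not on series-parallel networks, even with one source.

## 4 Conclusions

For small requests from a known catalog, deterministic link prices come arbitrarily close to the best online algorithm on every network, although they observe neither values nor refusals. The loss is multiplicative without costs and additive with convex costs. In undirected cost-free networks with free path choice, the ratio is bounded in terms of the number of terminals and the value range alone.

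The results have limits. Theorem 1 leaves a factor $\log\log k$ open when sources are numerous, and its dependence on $\log\theta$ is multiplicative. We do not know whether $O(\log(k\theta))$ is achievable. Theorem 2 uses an online algorithm as a subroutine, with a number of phantom calls that grows with the catalog and with $B/\epsilon$, and Theorem 3 does not construct the optimal algorithm efficiently. Finally, our prices depend on the history of the whole network and can fall over time, so agents who can choose when to arrive would need a separate analysis.
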